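# ON THE SAMPLE ERROR IN CONVEX HYPOTHESIS SPACES

Claude

*Autonomous unpublished manuscript*

> *It is an error to believe that rigor in the proof is the enemy of simplicity.*
>
> D. Hilbert

## Introduction

(1) The subject of this note is the number of examples needed to learn by least squares. The central estimate of Cucker and Smale [6], their Theorem C\*, concerns a compact convex set $\mathcal H$ of functions whose residuals are bounded by $M$. It says that the least squares fit to $m$ examples has sample error greater than $\varepsilon$ with probability at most

$$\mathcal N\Big(\mathcal H,\frac{\varepsilon}{24M}\Big)\,e^{-\frac{m\varepsilon}{288M^2}},\tag{1}$$

where $\mathcal N$ is a covering number. We derive this from a tangent line to a convex function of one variable, followed by Markov's inequality. The proof uses no variance bound, no estimate of an exponential moment and no symmetrization. It also gives more: the constant $288$ drops to $12/5$, and as the covering is refined it tends to $2$, which is best possible.

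Estimates of this kind have been reached in three ways. Barron [3], Lee, Bartlett and Williamson [9], and Cucker and Smale (see also [7]) bound the variance of the excess loss by its mean and apply an inequality of Bernstein type. Mehta and Williamson [12], followed by [8] and [11], bound its exponential moments; see also [2]. Liang, Rakhlin and Sridharan [10] and Vijaykumar [13] symmetrize and study an offset Rademacher process.

We borrow two ideas. From [10] and [13] comes the use of convexity at the empirical minimizer rather than at the true one. From Alquier [1, §1.4], who builds on Catoni [5], comes the replacement of Bernstein's inequality by a product of affine functions of the losses, whose mean is known exactly. Such products also underlie the betting method of [14]. The covering step is classical. Our contribution is Proposition 1, which says that at a least squares fit over a convex set this product is always at least $1$. We have not found this inequality, or the resulting proof, in the literature.

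(2) A familiar case shows the pattern.

**Case 1** (cf. [4]). Let $\mathcal H$ be a finite set of $\{0,1\}$-valued functions, one of which produces the labels. Put $W_f(x,y)=1$ if $f(x)=y$ and $W_f(x,y)=0$ otherwise. A function fitting the examples $z_1,\dots,z_m$ satisfies $\prod_i W_f(z_i)\ge1$. For a fixed $f$ with error greater than $\varepsilon$, this product has mean at most $(1-\varepsilon)^m$. So the probability that some such $f$ fits the examples is at most $|\mathcal H|e^{-m\varepsilon}$.

We will see that the same argument, with another choice of $W_f$, works for noisy regression over a convex set.

## 1. The setting: errors, targets and weights

We keep the notation of [6]. Let $X$ be a compact metric space, $\rho$ a Borel probability measure on $Z=X\times\mathbb R$, and $\mathbf z=(z_1,\dots,z_m)$ a sample of independent points $z_i=(x_i,y_i)$ with law $\rho$. The *error* and the *empirical error* of $f:X\to\mathbb R$ are

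$$\mathcal E(f)=\int_Z (f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m (f(x_i)-y_i)^2 .$$

Let $\mathcal H$ be a nonempty compact subset of $\mathcal C(X)$, with the norm $\|\ \|_\infty$. We write $f_{\mathcal H}$ for a fixed minimizer of $\mathcal E$ on $\mathcal H$, and $f_{\mathbf z}$ for any minimizer of $\mathcal E_{\mathbf z}$ on $\mathcal H$. Put $\mathcal E_{\mathcal H}(f)=\mathcal E(f)-\mathcal E(f_{\mathcal H})$. The *sample error* is $\mathcal E_{\mathcal H}(f_{\mathbf z})$. The least number of balls of radius $r$ needed to cover $\mathcal H$ is $\mathcal N(\mathcal H,r)$.

Suppose that $M>0$ and that each $f\in\mathcal H$ satisfies $|f(x)-y|\le M$ almost everywhere. Since $\mathcal H$ has a countable dense subset, one null set serves for all $f$. We delete it from $Z$.

Define the *weight* of $f\in\mathcal H$ by

$$W_f(x,y)=1+\frac{(f_{\mathcal H}(x)-y)^2-(f(x)-y)^2}{2M^2}.$$

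Then, for $f,g\in\mathcal H$,

$$W_f\ge\frac12,\qquad \mathbf E(W_f)=1-\frac{\mathcal E_{\mathcal H}(f)}{2M^2},\qquad |W_f-W_g|\le\frac{\|f-g\|_\infty}{M}.\tag{2}$$

The first two are immediate. The third holds because $|u^2-v^2|\le 2M|u-v|$ for $u,v\in[-M,M]$.

## 2. The sample error under convexity

**Theorem 1.** *Suppose $\mathcal H\subset\mathcal C(X)$ is compact and convex, and each $f\in\mathcal H$ satisfies $|f(x)-y|\le M$ almost everywhere. Then, for all $\varepsilon,r>0$,*

$$\operatorname*{Prob}_{\mathbf z\in Z^m}\{\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon\}\le\mathcal N(\mathcal H,r)\,e^{-\frac{m(\varepsilon-4Mr)}{2M^2}}.$$

*Remark 1.* (a) For $r=\varepsilon/(24M)$ the bound is

$$\mathcal N\Big(\mathcal H,\frac{\varepsilon}{24M}\Big)\,e^{-\frac{5m\varepsilon}{12M^2}},$$

which is smaller than (1). The hypotheses are the same, so Theorem 1 contains Theorem C\* of [6].

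(b) Taking $r=\varepsilon/(8M)$ shows that the sample error is at most $\varepsilon$, with confidence $1-\delta$, as soon as

$$m\ge\frac{4M^2}{\varepsilon}\Big[\ln\mathcal N\Big(\mathcal H,\frac{\varepsilon}{8M}\Big)+\ln\frac1\delta\Big].$$

The theorem rests on a statement in which probability plays no part.

**Proposition 1.** *Under the hypotheses of Theorem 1, every sample $\mathbf z$ satisfies*

$$\prod_{i=1}^m W_{f_{\mathbf z}}(z_i)\ge1 .$$

We first deduce the theorem.

*Proof of Theorem 1.* Let $B=\{f\in\mathcal H\mid \mathcal E_{\mathcal H}(f)>\varepsilon\}$. Cover $\mathcal H$ by $\mathcal N(\mathcal H,r)$ balls of radius $r$, and choose a point of $B$ in each ball that meets $B$. Call the set of chosen points $G$. It does not depend on $\mathbf z$.

If $f_{\mathbf z}\in B$, then $\|f_{\mathbf z}-g\|_\infty\le2r$ for some $g\in G$. By Proposition 1 and (2),

$$1\le\prod_{i=1}^m W_{f_{\mathbf z}}(z_i)\le\prod_{i=1}^m\Big(W_g(z_i)+\frac{2r}{M}\Big).$$

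For fixed $g\in G$ the factors on the right are positive and independent. By Markov's inequality, the probability that their product is at least $1$ does not exceed its mean,

$$\Big(1-\frac{\mathcal E_{\mathcal H}(g)}{2M^2}+\frac{2r}{M}\Big)^m\le e^{-\frac{m(\varepsilon-4Mr)}{2M^2}}.$$

Summing over $g\in G$ gives the result. □

The proposition comes from one inequality of calculus.

**Lemma 1.** *If $a,b\in[-1,1]$, then $\ln\big(1+\frac{b^2-a^2}{2}\big)\ge a(b-a)$.*

*Proof.* The function $\varphi(t)=\ln\big(1+\frac{t^2-a^2}{2}\big)$ satisfies

$$\varphi'(t)=\frac{2t}{2-a^2+t^2},\qquad \varphi''(t)=\frac{2(2-a^2-t^2)}{(2-a^2+t^2)^2}.$$

So it is convex on $[-1,1]$ and lies above its tangent at $a$. Since $\varphi(a)=0$ and $\varphi'(a)=a$, that tangent is $t\mapsto a(t-a)$. □

*Proof of Proposition 1.* Put $a_i=(f_{\mathbf z}(x_i)-y_i)/M$ and $b_i=(f_{\mathcal H}(x_i)-y_i)/M$. These numbers lie in $[-1,1]$. The segment from $f_{\mathbf z}$ to $f_{\mathcal H}$ is contained in $\mathcal H$, so

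$$\frac{m}{M^2}\,\mathcal E_{\mathbf z}\big((1-s)f_{\mathbf z}+sf_{\mathcal H}\big)=\sum_{i=1}^m\big(a_i+s(b_i-a_i)\big)^2$$

is minimized over $s\in[0,1]$ at $s=0$. Its derivative there, $2\sum_i a_i(b_i-a_i)$, is therefore nonnegative. By Lemma 1,

$$\sum_{i=1}^m\ln W_{f_{\mathbf z}}(z_i)=\sum_{i=1}^m\ln\Big(1+\frac{b_i^2-a_i^2}{2}\Big)\ge\sum_{i=1}^m a_i(b_i-a_i)\ge0 .\qquad\square$$

This completes the proof of Theorem 1, and with it that of Theorem C\*.

*Remark 2.* The proof exhibits a Borel set of samples, with probability at most the stated bound, outside which *every* empirical minimizer has sample error at most $\varepsilon$. Neither uniqueness nor a measurable choice of $f_{\mathbf z}$ is needed.

## 3. The constant in the exponent

Letting $m\to\infty$ and then $r\to0$ in Theorem 1, we obtain

$$\limsup_{m\to\infty}\frac1m\ln\operatorname*{Prob}_{\mathbf z\in Z^m}\{\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon\}\le-\frac{\varepsilon}{2M^2}.$$

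Coin tossing shows that the factor $1/2$ cannot be increased.

**Proposition 2.** *For each $c>1/2$ there are $\rho$, $\mathcal H$, $M$ and $\varepsilon$ as in Theorem 1 such that*

$$e^{cm\varepsilon/M^2}\operatorname*{Prob}_{\mathbf z\in Z^m}\{\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon\}\to\infty\qquad\text{as } m\to\infty .$$

*Proof.* Let $y=\pm1$ with equal probabilities, and let $0<t<1/2$. Take for $\mathcal H$ the constant functions with values in $[-2t,2t]$, and put $M=1+2t$, $\varepsilon=t^2$. Then $\mathcal E_{\mathcal H}(f)=f^2$, and $f_{\mathbf z}$ is the point of $[-2t,2t]$ nearest to $\bar y=\frac1m\sum_i y_i$. Hence the sample error exceeds $\varepsilon$ exactly when $|\bar y|>t$.

This event has probability at least $2^{-m}\binom mk$, where $k$ is the least integer greater than $m(1+t)/2$. By Stirling's formula, $2^{-m}\binom mk=e^{-mI(t)+o(m)}$ with

$$I(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)=\frac{t^2}{2}+O(t^4).$$

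For small $t$ we have $I(t)<ct^2/(1+2t)^2=c\varepsilon/M^2$. □

## 4. Final remarks

*Remark 3.* All the arguments mentioned in the Introduction need a covering and a union bound to reach an estimate like (1). They differ in what comes before.

(a) The proof in [6] uses a projection inequality in $\mathcal L^2_\rho$, a variance bound, Bernstein's inequality for a ratio, and the stability of that ratio under perturbation (Lemmas 5–8 of Chapter I).

(b) The route of [12], [8], [11] first shows that $\mathbf E(e^{-\eta\ell})\le1$ for the excess loss $\ell$. A further result then gives a quantitative gain at $\eta/2$, and Chernoff's method is applied.

(c) The route of [10], [13] starts from the same first order condition as ours. It continues with symmetrization, contraction and an exponential bound for Rademacher sums.

The shortest argument we can extract from these sources is (a) with the ratio removed and Bernstein's inequality replaced by a direct moment bound, in the manner of [2]. It still needs the projection inequality, the bound $\mathbf E(\ell^2)\le4M^2\mathbf E(\ell)$, a second order estimate of $\mathbf E(e^{-\lambda\ell})$, and a choice of $\lambda$. In Section 2 the first of these steps shrinks to the sign of a derivative, and Lemma 1 replaces the other three. The only expectation computed is $\mathbf E(W_g)$, which is given by the definition of the error.

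*Remark 4.* In hindsight, a weaker Proposition 1, with $4M^2$ in place of $2M^2$ in the weight, follows from the empirical Pythagorean inequality of [10, Lemma 1] and the bound $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. The tangent line avoids these quadratic terms and gives the optimal constant.

*Remark 5.* Theorem 1 holds with the same constants when $y$ lies in a Euclidean space. Let $a,t$ be in the unit ball and put $Q=2-\|a\|^2+\|t\|^2$. The second derivative of $t\mapsto\ln Q$ in a unit direction $v$ is $(2Q-4\langle t,v\rangle^2)/Q^2$, which is nonnegative because $Q\ge2\|t\|^2$. So Lemma 1 holds with right side $\langle a,b-a\rangle$, and the rest of the proof is unchanged.

*Remark 6.* Cucker and Smale observe that their method also applies to a nonconvex $\mathcal H$ containing the regression function. That variant lies outside Theorem C\*, and our argument does not cover it, since Proposition 1 needs the segment from $f_{\mathbf z}$ to $f_{\mathcal H}$.

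## Appendix: The sample error without convexity

Theorem C of [6] is the companion of Theorem C\* for arbitrary compact $\mathcal H$. For completeness we prove it directly, without the factor $2$ in front of the original bound. The argument is the standard one of Chernoff, and we claim no novelty for it.

**Proposition 3.** *In the setting of Section 1, let $\sigma^2$ be the supremum over $f\in\mathcal H$ of the variance of $(f(x)-y)^2$. Then, for all $\varepsilon>0$,*

$$\operatorname*{Prob}_{\mathbf z\in Z^m}\{\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon\}\le\mathcal N\Big(\mathcal H,\frac{\varepsilon}{16M}\Big)\,e^{-\frac{m\varepsilon^2}{8(4\sigma^2+\frac13M^2\varepsilon)}}.$$

*Proof.* Choose $B$ and $G$ as in the proof of Theorem 1, with $r=\varepsilon/(16M)$. For $g\in G$ put

$$\xi_g(x,y)=\mathcal E_{\mathcal H}(g)-(g(x)-y)^2+(f_{\mathcal H}(x)-y)^2 .$$

Then $\mathbf E(\xi_g)=0$, $|\xi_g|\le2M^2$ and $\mathbf E(\xi_g^2)\le4\sigma^2$. If $f_{\mathbf z}\in B$, some $g\in G$ is within $2r$ of it, so

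$$\mathcal E_{\mathbf z}(g)\le\mathcal E_{\mathbf z}(f_{\mathbf z})+4Mr\le\mathcal E_{\mathbf z}(f_{\mathcal H})+\varepsilon/4 .$$

Hence $\sum_i\xi_g(z_i)\ge3m\varepsilon/4$.

Let $D=16\sigma^2+2M^2\varepsilon$ and $\lambda=\varepsilon/D$, so that $|\lambda\xi_g|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbf E(e^{\lambda\xi_g})\le e^{4\lambda^2\sigma^2}$. By independence and Markov's inequality, the event $\sum_i\xi_g(z_i)\ge3m\varepsilon/4$ has probability at most $e^{-m\kappa}$, where

$$\kappa=\frac{3\lambda\varepsilon}{4}-4\lambda^2\sigma^2=\frac{\varepsilon^2\,(8\sigma^2+\frac32M^2\varepsilon)}{D^2}\ge\frac{\varepsilon^2}{32\sigma^2+\frac83M^2\varepsilon}.$$

The last step uses $(8\sigma^2+\frac32M^2\varepsilon)(32\sigma^2+\frac83M^2\varepsilon)=D^2+\frac{16}3\sigma^2M^2\varepsilon$. Now sum over $g\in G$. □
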